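\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\E}{{\cal E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ess}{\sigma_{\rm ess}}
\newcommand{\eop}{\hfill$\Box$\bigskip}
\begin{document}
\title{Essential Spectrum and a Discreteness Criterion\\ for Generalized Stochastic Airy Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet Schr\"odinger operator on the half-line whose potential is a locally integrable function $p\geq0$ plus fractional Gaussian noise of Hurst parameter $h\in(0,1)$. No growth of $p$ is assumed. With probability one the operator is self-adjoint and its essential spectrum is $[\lambda_*,\infty)$, where $\lambda_*\in[-\infty,+\infty]$ is the abscissa of convergence of a deterministic series. This gives a necessary and sufficient condition on $p$ for the spectrum to be purely discrete. For non-decreasing $p$ the condition reads $p(t)-(\kappa^{-1}\log t)^{1/(1+h)}\to\infty$. Here $\kappa$ is a variational constant, equal to $2\beta/3$ for the white noise of the stochastic Airy operator.
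\end{abstract}

\section{Introduction.}

Ram\'irez, Rider and Vir\'ag \cite{RRV} showed that the soft edge of the $\beta$-ensemble of Dumitriu and Edelman \cite{DE} is described by the stochastic Airy operator $-d^2/dt^2+t+(2/\sqrt\beta)B'(t)$, where $B$ is a Brownian motion. Minami \cite{M} placed this operator in the family
\begin{equation}
H=-\frac{d^2}{dt^2}+p(t)+cX'(t),\quad t\geq0,
\label{H}
\end{equation}
with Dirichlet condition at $t=0$. Here $c>0$, and $X$ is a fractional Brownian motion of Hurst parameter $h\in(0,1)$, that is, a continuous centered Gaussian process with $X(0)=0$ and $\EE(X(t)-X(s))^2=|t-s|^{2h}$. He realized $H$ as a generalized Sturm-Liouville operator. His main theorem says that $H$ is almost surely self-adjoint with purely discrete spectrum if $p\geq0$ is continuous and $\liminf p(t)/t^\alpha>0$ for some $\alpha>0$.

Gaudreau Lamarre \cite{GL} obtained discreteness under the weaker hypothesis $p(t)/\log t\to\infty$, for locally integrable $p\geq0$ and a larger class of Gaussian noises. He asked whether this hypothesis is necessary. In the absence of noise the answer is given by Molchanov's criterion \cite{Mo}: the spectrum is discrete if and only if $\int_t^{t+\delta}p\to\infty$ for every $\delta>0$.

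Our purpose is to find the exact condition for (\ref{H}), and to determine the essential spectrum when the condition fails. {\em Throughout the paper, $p$ is a non-negative, locally integrable function on $[0,\infty)$.}

For a real, compactly supported $\phi\in H^1(\R)$, put
\begin{equation}
\|\phi\|_X^2=c^2b_h\int_{\R}|\hat\phi(k)|^2|k|^{1-2h}dk,\qquad
b_h=\frac{\Gamma(2h+1)\sin\pi h}{2\pi},
\label{norm}
\end{equation}
where $\hat\phi(k)=\int e^{-ikt}\phi(t)dt$. If $\phi$ is supported in $[0,\infty)$, then by the spectral representation of $X$ this is the variance of $\xi(\phi):=-c\int X\phi'dt$. Writing $\|\cdot\|$ for the $L^2$-norm, we define
\begin{equation}
\kappa=\inf_u\frac{(\|u'\|^2+\|u\|^2)^2}{2\|u^2\|_X^2},\qquad
g(t)=\Bigl(\frac{\log t}{\kappa}\Bigr)^{1/(1+h)}\quad(t\geq1),
\label{kappa}
\end{equation}
where $u\neq0$ runs through the real, compactly supported functions in $H^1(\R)$. We shall see that $\kappa>0$. In the statements below, $[a,\infty)$ means $\R$ if $a=-\infty$ and the empty set if $a=+\infty$.

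\begin{thm}
Let $p_*=\liminf_{t\to\infty}(p(t)-g(t))$. With probability one, $H$ is self-adjoint and $\ess(H)\subset[p_*,\infty)$, with equality if $p$ is non-decreasing. Thus the condition $p(t)-g(t)\to\infty$ is always sufficient for the spectrum to be almost surely purely discrete, and it is also necessary if $p$ is non-decreasing.
\end{thm}

For $h=1/2$ we have $\|u^2\|_X^2=c^2\int u^4$, and the sharp inequality $\int u^4\leq3^{-1/2}\|u\|^3\|u'\|$ of Sz.-Nagy \cite{SzN} gives $\kappa=8/(3c^2)$. So if the linear term of the stochastic Airy operator is replaced by $a(\log(1+t))^{2/3}$, $a\geq0$, the essential spectrum is empty, $[0,\infty)$ or $\R$, according as $a$ is greater than, equal to or less than $(3/(2\beta))^{2/3}$.

Theorem 1 will be deduced from a result which covers every $p$. Let $q(u)=\int(u'^2+pu^2)dt$. For a bounded open interval $I\subset\R_+$ and $\lambda\in\R$, define the non-random quantity
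\begin{equation}
S(I,\lambda)=\inf\Bigl\{\frac{(q(u)-\lambda)_+^2}{2\|u^2\|_X^2};\ u\in H_0^1(I)\ \mbox{real},\ \|u\|=1\Bigr\}.
\label{S}
\end{equation}
It is non-increasing in $I$ and in $\lambda$, and non-decreasing in $p$. Put $I_n=(n,n+2)$, $S_n(\lambda)=S(I_n,\lambda)$ and
\begin{equation}
\lambda_*=\sup\Bigl\{\lambda\in\R;\ \sum_{n\geq0}e^{-S_n(\lambda)}<\infty\Bigr\}\in[-\infty,+\infty].
\label{lstar}
\end{equation}

\begin{thm}
Let $p\geq0$ be locally integrable, $h\in(0,1)$ and $c>0$. With probability one, $H$ is self-adjoint,
$$\ess(H)=[\lambda_*,\infty),$$
and $H$ is bounded from below if and only if $\lambda_*>-\infty$. In particular, the spectrum is purely discrete with probability one if $\sum_ne^{-S_n(\lambda)}<\infty$ for all real $\lambda$, and with probability zero otherwise.
\end{thm}

The function $g$ is familiar from the case $p=0$, in which the lowest eigenvalue on an interval of length $T$ is asymptotic to $-g(T)$. For white noise this follows from McKean's limit theorem \cite{McK}, which also gives the fluctuations. For fractional noise see Chen \cite{Ch} ($h>1/2$) and Chakraborty, Chen, Gao and Tindel \cite{CCGT} ($h<1/2$). As in \cite{Ch,CCGT}, we cut the half-line into short intervals and express the tail of each local eigenvalue through the supremum of a Gaussian process. To locate $\lambda_*$, however, we need this tail with an error smaller than the effect of a fixed shift of $\lambda$, and we need it uniformly in $p$. This estimate, Proposition 3, is the main step.

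In \S2 we define $H$, prove its self-adjointness, and relate its essential spectrum to the lowest eigenvalues on finite intervals. The tail of these eigenvalues is estimated in \S3, and the theorems are proved in \S4. In \S5 we give a criterion in terms of integrals of $p$, and an application to the Riccati equation.

The letter $C$ denotes positive constants which depend only on $h$ and $c$; any further dependence is shown by subscripts. Functions in $H_0^1(I)$ are extended by zero. Since $H$ commutes with complex conjugation, we work with real functions.

\section{Self-adjointness of $H$ and reduction to finite intervals.}

Let $Q(t)=\int_0^tp(s)ds+cX(t)$. Following \cite{SS,M}, we put
$$u^{[1]}=u'-Qu,\qquad Hu=-(u^{[1]})'-Qu'$$
whenever $u$ and $u^{[1]}$ are locally absolutely continuous on $[0,\infty)$. The domain of the operator $H$ consists of all such $u$ with $u(0)=0$ and $u,Hu\in L^2(\R_+)$. For continuous $p$ this is the operator $H_0$ of \cite{M}, the adjoint of the symmetric operator considered there. Integration by parts gives $\int(Hu)v=\E(u,v)$ for $v\in H_0^1(I)$, where
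$$\E(u,v)=\int u'v'dt-\int Q(uv)'dt.$$
For $u\in H_0^1(I)$ we have $\E(u):=\E(u,u)=q(u)+\xi(u^2)$. We use two standard facts (see \cite{FN,SS,EG} and \cite[\S\S2,3]{M}).
\begin{description}
\item[(a)] If $Hu=0$ has a solution outside $L^2(\R_+)$, then $H$ is self-adjoint, and the functions of bounded support in its domain form a core.
\item[(b)] For bounded $I$, the form $\E$ on $H_0^1(I)$ is closed and lower semi-bounded. The associated operator $H_I$ is given by the same differential expression with Dirichlet conditions at both ends, and it has compact resolvent.
\end{description}
We denote by $\lambda_1(I)$ the lowest eigenvalue of $H_I$.

The identity $((\chi u)')^2=u'(\chi^2u)'+\chi'^2u^2$ yields
\begin{equation}
\E(\chi u)=\E(u,\chi^2u)+\|\chi'u\|^2.
\label{cut}
\end{equation}
If the $\chi_j$ form a locally finite family of Lipschitz functions with $\sum\chi_j^2=1$, summation gives the usual localization formula
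\begin{equation}
\E(u)=\sum_j\E(\chi_ju)-\sum_j\|\chi_j'u\|^2,\qquad u\in H_0^1(I).
\label{IMS}
\end{equation}
It holds equally for any form which is the sum of $\|u'\|^2$ and a linear functional of $u^2$. By the {\em partition of mesh $\ell$} we mean the functions $\chi_j(t)=\cos\frac\pi2(t/\ell-j)$ on $|t-j\ell|\leq\ell$, extended by zero. For this partition the last sum in (\ref{IMS}) equals $\pi^2\|u\|^2/(4\ell^2)$.

The following bound is a version of the estimates in \cite{RRV} and \cite[Lemma 1]{M}.

\begin{lemma}
For $T\geq2$, let $Y_T=\sup\{|X(t+s)-X(t)|;\ 0\leq t\leq T,\ 0\leq s\leq1\}$. Then $\EE Y_T\leq C\sqrt{\log T}$, and almost surely $Y_T\leq C_\omega\sqrt{\log T}$ for all $T\geq2$. Moreover,
\begin{equation}
|\xi(\phi)|\leq cY_T(\|\phi\|_{L^1}+\|\phi'\|_{L^1}),\qquad\phi\in H_0^1(0,T).
\label{xibound}
\end{equation}
\end{lemma}

{\bf Proof.} The variables $Z_n=\sup_{0\leq s\leq1}|X(n+s)-X(n)|$ have a common law, and $\EE e^{Z_0^2/C}<\infty$ by Fernique's theorem. Since $Y_T\leq3\max_{n\leq T+1}Z_n$, the bounds on $Y_T$ follow from the union bound and the Borel-Cantelli lemma. With $a(t)=\int_t^{t+1}X(s)ds$ we have $\xi(\phi)=c\int a'\phi-c\int(X-a)\phi'$. Both $|a'|$ and $|X-a|$ are at most $Y_T$ on $[0,T]$, which gives (\ref{xibound}). \eop

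\begin{prop}
With probability one, $H$ is self-adjoint, the conclusion of {\rm(a)} on the core holds, and
\begin{equation}
\E(u)\geq\tfrac12\|u'\|^2-C_\omega(\log T)\|u\|^2,\qquad u\in H_0^1(0,T),\quad T\geq2.
\label{local}
\end{equation}
\end{prop}

{\bf Proof.} By (\ref{xibound}), $|\xi(u^2)|\leq\frac12\|u'\|^2+(cY_T+2c^2Y_T^2)\|u\|^2$, and (\ref{local}) follows. We now use the classical Wronskian argument (cf. \cite[Chapter 9]{CL}). Let $Hu=0$ and $u\in L^2(\R_+)$. Take $\chi\in H_0^1(0,T)$ with $|\chi'|\leq1$ and $\chi=1$ on $[1,T-1]$. By (\ref{cut}) we have $\E(\chi u)\leq\|u\|^2$, so (\ref{local}) gives $\int_1^{T-1}u'^2=O(\log T)$. If all solutions were square integrable, we could choose two of them with $uv'-u'v\equiv1$. Integration over $[1,T-1]$ and the Schwarz inequality would give $T-2=O(\sqrt{\log T})$, which is false. Hence (a) applies. \eop

\begin{prop}
Fix an $\omega$ for which the conclusions of Proposition 1 hold.
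\begin{description}
\item[(i)] Suppose that $L>0$, $\mu\in\R$ and $\lambda_1((jL-L,jL+L))\geq\mu$ for all large integers $j$. Then $H$ is bounded from below and $\ess(H)\subset[\mu-\pi^2/(4L^2),\infty)$.
\item[(ii)] Let $\lambda\in\R$ and $\delta>0$. Suppose that for every $\eps>0$ there are intervals $(a,b)$, with arbitrarily large $a$, such that
\begin{equation}
\lambda-\eps\leq\lambda_1((a-\delta,b+\delta))\leq\lambda_1((a,b))\leq\lambda+\eps.
\label{nest}
\end{equation}
Then $\lambda\in\ess(H)$.
\end{description}
\end{prop}

{\bf Proof.} (i) Put $\mu'=\mu-\pi^2/(4L^2)$ and use the partition of mesh $L$. By (\ref{IMS}) and (\ref{local}), there are finite $j_0$ and $B$ such that
\begin{equation}
\E(u)\geq\mu'\|u\|^2+\sum_{j=0}^{j_0}\Bigl(\tfrac12\|(\chi_ju)'\|^2-B\|\chi_ju\|^2\Bigr)
\label{persson}
\end{equation}
for all $T$ and all $u\in H_0^1(0,T)$. This applies to the core, so $H$ is bounded from below. If $\lambda\in\ess(H)$, there are $u_k$ in the core with $\|u_k\|=1$, $u_k\to0$ weakly and $(H-\lambda)u_k\to0$. By (\ref{persson}), $\chi_ju_k$ is bounded in $H^1$ for each $j\leq j_0$. Hence $\|\chi_ju_k\|\to0$ by Rellich's theorem, and (\ref{persson}) gives $\lambda\geq\mu'$.

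(ii) Assume (\ref{nest}), and put $I=(a-\delta,b+\delta)$ and $A=H_I-\lambda+\eps\geq0$. We first check that the wave equation for $A$ has propagation speed at most one. Let $f_1,f_2\in L^2(I)$ be supported in sets $U_1,U_2$ at distance $d$. Put $f_s=e^{-sA}f_1$ and $\chi=\exp(\gamma\,{\rm dist}(\cdot,U_1))$, $\gamma>0$. By (\ref{cut}) and $A\geq0$,
$$\frac d{ds}\|\chi f_s\|^2=-2\|A^{1/2}(\chi f_s)\|^2+2\|\chi'f_s\|^2\leq2\gamma^2\|\chi f_s\|^2.$$
Hence $|(e^{-sA}f_1,f_2)|\leq e^{\gamma^2s-\gamma d}\|f_1\|\|f_2\|$. Optimizing in $\gamma$, we get
$$|(e^{-sA}f_1,f_2)|\leq e^{-d^2/(4s)}\|f_1\|\|f_2\|,\qquad s>0.$$
For a non-negative self-adjoint operator in $L^2$ of a metric measure space, this Davies-Gaffney estimate is equivalent to the property that $(\cos(s\sqrt A)f_1,f_2)=0$ for all such $f_1,f_2$ and $0<s<d$ (\cite[Theorem 3.4]{CS}).

Now let $u$ be the normalized ground state of $H_{(a,b)}$, so that $\|A^{1/2}u\|^2\leq2\eps$. Fix $\zeta\in C_c^\infty(0,\delta/2)$ with integral one. Using the device of \cite{CGT}, set
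$$\Phi(x)=\int\zeta(s)\cos(sx)ds,\qquad w=\Phi(\sqrt A)u.$$
Then $w$ belongs to the domain of $A$ and vanishes near both ends of $I$. By (b), its extension by zero belongs to the domain of $H$. Since $|1-\Phi(x)|+x^2|\Phi(x)|\leq C_\delta x$ for $x\geq0$, we have $\|w-u\|+\|Aw\|\leq C_\delta\sqrt\eps$. Thus $\|w\|\to1$ and $\|(H-\lambda)w\|\to0$ as $\eps\to0$. Taking disjoint intervals $I$ for $\eps=1,1/2,1/3,\ldots$, we obtain an orthogonal Weyl sequence. \eop

\section{The lowest eigenvalue on a finite interval.}

Let $q_\lambda(u)=q(u)-\lambda\|u\|^2$, and let
$$\Lambda(I)=\min\{q(u);\ u\in H_0^1(I),\ \|u\|=1\}\geq\pi^2/|I|^2$$
be the lowest eigenvalue in the absence of noise. The main result of this section is the following. Its constant does not depend on $p$.

\begin{prop}
There is a constant $C$ such that, whenever $\Lambda(I)\geq\max\{C,2|\lambda|,|I|\}$,
$$\bigl|\log\PP(\lambda_1(I)\leq\lambda)+S(I,\lambda)\bigr|\leq C(\log\Lambda(I))^2.$$
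\end{prop}

We begin with three properties of the norm (\ref{norm}). Splitting the integral at $|k|=1/A$ and $|k|=A$, where $A\geq1$, we get
\begin{equation}
\|\phi\|_X^2\leq C\bigl(A^{2h-2}\|\phi\|_{L^1}^2+A\|\phi\|^2+A^{-1-2h}\|\phi'\|^2\bigr).
\label{split}
\end{equation}
With $\phi=u^2$ and $\|u\|_\infty\leq\|u\|_{H^1}$, this shows that $\kappa>0$. Next, the substitution $u(t)=v(\sqrt a\,t)$ gives
\begin{equation}
\inf_u\frac{(\|u'\|^2+a\|u\|^2)^2}{2\|u^2\|_X^2}=\kappa a^{1+h},\qquad a>0,
\label{scale}
\end{equation}
with $u$ as in (\ref{kappa}). Finally, if $\|v\|=1$ and $v$ is supported in an interval of length $2\ell$, then $|\widehat{v^2}(k)|\geq\cos1$ for $|k|\leq1/\ell$. Therefore
\begin{equation}
\|v^2\|_X^2\geq C^{-1}\ell^{2h-2}.
\label{varlow}
\end{equation}

\begin{lemma}
Let $\Lambda=\Lambda(I)$ and $|\lambda|\leq\Lambda/2$. Then
\begin{equation}
C^{-1}\Lambda^{1+h}\leq S(I,\lambda)\leq C\Lambda^{1+h}.
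\label{size}
\end{equation}
If moreover $\eps>0$ and $\lambda+\eps\leq\Lambda/2$, then
\begin{equation}
S(I,\lambda)-S(I,\lambda+\eps)\geq C^{-1}\eps\Lambda^h.
\label{shift}
\end{equation}
\end{lemma}

{\bf Proof.} Let $u\in H_0^1(I)$ and $\|u\|=1$. Taking $a=q(u)$ in (\ref{scale}), we get $\|u^2\|_X^2\leq(2/\kappa)q(u)^{1-h}$. Since $q(u)-\lambda\geq q(u)/2$,
\begin{equation}
\frac{(q(u)-\lambda)^2}{2\|u^2\|_X^2}\geq\frac\kappa{16}q(u)^{1+h}.
\label{quot}
\end{equation}
This proves the lower bound in (\ref{size}). Next apply (\ref{IMS}), with mesh $\Lambda^{-1/2}$, to a minimizer of $q$. One of the pieces, after normalization, is a function $v\in H_0^1(I)$ such that
\begin{equation}
\|v\|=1,\qquad q(v)\leq(1+\pi^2/4)\Lambda\leq4\Lambda,\qquad{\rm diam}({\rm supp}\,v)\leq2\Lambda^{-1/2}.
\label{bump}
\end{equation}
Inserting $v$ in (\ref{S}) and using (\ref{varlow}), we obtain the upper bound.

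By (\ref{quot}) and this upper bound, the infimum defining $S(I,\lambda)$ may be restricted to $u$ with $q(u)-\lambda\leq C\Lambda$. For such $u$, replacing $\lambda$ by $\lambda+\eps$ multiplies the quotient in (\ref{S}) by
$$\Bigl(1-\frac\eps{q(u)-\lambda}\Bigr)^2\leq1-\frac\eps{C\Lambda}.$$
Together with the lower bound in (\ref{size}), this gives (\ref{shift}). \eop

Thus a fixed shift of $\lambda$ changes $S$ by at least a constant times $\Lambda^h$, which dominates the error in Proposition 3. A single use of Gaussian concentration would leave an error of order at least $\sqrt S\asymp\Lambda^{(1+h)/2}$, which is too large for every $h<1$. We shall instead show that the functions $u$ of nearly maximal variance form a set of small dimension. Dividing the index set of a Gaussian process according to the variance is a known method (see \cite{T}), and the iterated covering below is modeled on dimension estimates for attractors \cite{La}.

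\begin{lemma}
Let $V$ be a real separable Hilbert space, and let $K$ be a centered Gaussian random bounded symmetric bilinear form on $V$. Suppose that $\EE K(u,u)^2\leq\|u\|_V^4$ for all $u$, and that $\EE\|K\|\leq D$, where $D\geq1$. Define the seminorm
$$N(d)=\sup_{\|v\|_V\leq1}(\EE K(d,v)^2)^{1/2},$$
and suppose that the unit ball of $V$ is a union of $M$ sets of $N$-diameter at most $1/8$. Then for $r\geq1$,
$$\PP\Bigl(\sup_{\|u\|_V=1}K(u,u)\geq r\Bigr)\leq(2M)^{1+\log_2r}\exp\Bigl(72D^2-\frac{r^2}2\Bigr).$$
\end{lemma}

{\bf Proof.} For $0<s\leq1$, let $T(s)$ be the set of unit vectors $u$ with $\EE K(u,u)^2\geq1-s^2$. We claim that
\begin{equation}
\|u_1-u_2\|_V\leq\max\{3s,\ 4N(u_1-u_2)\},\qquad u_1,u_2\in T(s).
\label{cone}
\end{equation}
Put $m=(u_1+u_2)/2$, $d=(u_1-u_2)/2$ and $x=\|d\|_V^2$, so that $\|m\|_V^2=1-x$. We may assume $N(d)\leq\|d\|_V/4$, since otherwise (\ref{cone}) is clear. The two variables $K(u_i,u_i)$ are $K(m,m)+K(d,d)\pm2K(m,d)$. Averaging their second moments, we find
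\begin{align*}
1-s^2&\leq\EE\bigl(K(m,m)+K(d,d)\bigr)^2+4\EE K(m,d)^2\\
&\leq\Bigl(1-x+\frac x4\Bigr)^2+\frac x4\leq1-\frac x2.
\end{align*}
Hence $\|u_1-u_2\|_V=2\sqrt x\leq3s$, and (\ref{cone}) is proved.

A subset of $T(s)$ of diameter at most $\rho$ lies in a ball of radius $\rho$. It therefore splits into $M$ sets of $N$-diameter at most $\rho/8$, and by (\ref{cone}) these have diameter at most $\max\{3s,\rho/2\}$. Put $s_j=2^{-j}$. Starting from $\rho=2$ and splitting $j$ times, we see that $T(s_j)$ is a union of $M^j$ sets of diameter at most $3s_j$.

Let $k\geq0$ be the least integer with $2^k\geq r$. The unit sphere $T(s_0)$ is the union of the sets $T(s_j)\setminus T(s_{j+1})$, $0\leq j<k$, and of $T(s_k)$, which we count as the $k$-th set. Cut the $j$-th set into at most $M^j$ pieces $U$ of diameter at most $3s_j$. For $u,u_0\in U$,
$$K(u,u)-K(u_0,u_0)=K(u-u_0,u+u_0)\leq6s_j\|K\|,$$
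so $Z=\sup_{u\in U}K(u,u)$ has mean at most $6Ds_j$. If the variances on $U$ are at most $\sigma^2$, Gaussian concentration \cite[Chapter 5]{BLM} gives $\EE e^{rZ}\leq\exp(r\EE Z+r^2\sigma^2/2)$. For $j<k$ we may take $\sigma^2=1-s_j^2/4$, and Markov's inequality yields
$$\PP(Z\geq r)\leq\exp\Bigl(-\frac{r^2}2+6Drs_j-\frac{(rs_j)^2}8\Bigr)\leq\exp\Bigl(-\frac{r^2}2+72D^2\Bigr).$$
For $j=k$ the last bound follows from $\sigma=1$ and $rs_k\leq1$. The total number of pieces is at most $(k+1)M^k\leq(2M)^k$, and $k\leq1+\log_2r$. \eop

{\bf Proof of Proposition 3.} Write $\Lambda=\Lambda(I)$ and $r=\sqrt{2S(I,\lambda)}$. By (\ref{size}), $1\leq r\leq C\Lambda^{(1+h)/2}$ once $\Lambda$ is large. For each normalized $u$ we have $\lambda_1(I)\leq q(u)+\xi(u^2)$. Optimizing over $u$ and using the standard lower bound for the normal tail, we get
$$\PP(\lambda_1(I)\leq\lambda)\geq C^{-1}r^{-1}e^{-r^2/2}.$$
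This is the required lower estimate.

For the upper estimate, let $V$ be $H_0^1(I)$ with $\|u\|_V^2=q_\lambda(u)$, and let $K(u,v)=-r\xi(uv)$. The definition of $S$ gives $\EE K(u,u)^2\leq\|u\|_V^4$. If $\lambda_1(I)\leq\lambda$, then the ground state of $H_I$, normalized in $V$, satisfies $K(u,u)\geq r$. By Lemma 3 it is enough to show that we can take
\begin{equation}
D^2\leq C\log\Lambda,\qquad\log(2M)\leq C\log\Lambda.
\label{DM}
\end{equation}

Let $a$ be the left end of $I$ and $R=\Lambda^{1/2}|I|$, so that $\pi\leq R\leq\Lambda^{3/2}$. For $u\in V$, define $\tilde u\in H_0^1(0,R)$ by $\tilde u(y)=\Lambda^{1/4}u(a+\Lambda^{-1/2}y)$. Then
\begin{equation}
\|\tilde u\|_{H^1}^2=\|u'\|^2+\Lambda\|u\|^2\leq2q(u)\leq4\|u\|_V^2.
\label{embed}
\end{equation}
The process $\Lambda^{h/2}(X(a+\Lambda^{-1/2}y)-X(a))$ has the same law as $X$. If $\tilde\xi$ is defined from it as $\xi$ was from $X$, then
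$$K(u,v)=-\tau\tilde\xi(\tilde u\tilde v),\qquad\tau=r\Lambda^{-(1+h)/2}\leq C.$$
Hence Lemma 1 and (\ref{embed}) give $\EE\|K\|\leq C\sqrt{\log R}$, which is the first half of (\ref{DM}).

By (\ref{split}) and (\ref{embed}), for $\|d\|_V\leq2$ and $A\geq1$ we have
$$N(d)^2\leq C\bigl(A^{2h-2}+A\|\tilde d\|_\infty^2+A^{-1-2h}\bigr).$$
Choosing $A$ large, we find $\eta>0$, depending only on $h$ and $c$, such that $N(d)\leq1/8$ whenever $\|d\|_V\leq2$ and $\|\tilde d\|_\infty\leq\eta$.

Let $b=(\eta/16)^2$ and $\|u\|_V\leq1$. By (\ref{embed}), $|\tilde u|\leq2$, and $\tilde u$ varies by at most $2\sqrt b=\eta/8$ on any interval of length $b$. Label $u$ by the list of the values $\tilde u(jb)$, $0\leq j\leq R/b$, each rounded toward zero to a multiple of $\eta/4$. If $u_1$ and $u_2$ have the same label, then $\|\tilde u_1-\tilde u_2\|_\infty\leq\eta/2+\eta/4$, so $N(u_1-u_2)\leq1/8$. A non-zero $j$-th entry forces $|\tilde u|\geq\eta/8$ on $[jb,(j+1)b]$. As $\|\tilde u\|\leq2$, a label has at most $C$ non-zero entries, each of which takes at most $C$ values. So there are at most $(CR)^C$ labels, and (\ref{DM}) follows. \eop

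It remains to compare $S$ on long and on short intervals. Let $\langle\cdot,\cdot\rangle_X$ be the inner product belonging to (\ref{norm}).

\begin{lemma}
If $\phi,\psi\in H^1(\R)$ are supported in two intervals of length $\ell$ at distance $d\geq\ell$, then
$$|\langle\phi,\psi\rangle_X|\leq C(\ell/d)^{2-2h}\|\phi\|_X\|\psi\|_X.$$
\end{lemma}

{\bf Proof.} By scaling and translation, we may assume that $\ell=1$ and that $\phi$ and $\psi_0=\psi(\cdot+1+d)$ are supported in $[0,1]$. Fix $\zeta\in C_c^\infty(-1/4,5/4)$ equal to one on $[0,1]$. Two integrations by parts in the covariance of $X$ give
$$\langle\phi,\psi\rangle_X=c^2h(2h-1)\iint\phi(t)\psi_0(s)F(t,s)\,dt\,ds,$$
where $F(t,s)=\zeta(t)\zeta(s)(1+d+s-t)^{2h-2}$. The derivatives of $F$ of order at most four are bounded by $Cd^{2h-2}$. Hence
$$|\hat F(k,k')|\leq Cd^{2h-2}(1+k^2)^{-1}(1+k'^2)^{-1}.$$
The claim now follows from Parseval's formula, because the Schwarz inequality gives $\int|\hat\phi(k)|(1+k^2)^{-1}dk\leq C\|\phi\|_X$, and likewise for $\psi_0$. \eop

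\begin{lemma}
Given $\lambda\in\R$ and $\eps>0$, there is a number $\Lambda_0$, independent of $p$ and $I$, such that $\Lambda(I)\geq\Lambda_0$ implies
$$S(I,\lambda)\geq\inf\{S(J,\lambda+\eps);\ J\subset I,\ |J|\leq1\}.$$
\end{lemma}

{\bf Proof.} Assume $\Lambda(I)>\lambda+\eps$, and write the right hand side as $r^2/2$, $r\geq0$. Then
\begin{equation}
r\|v^2\|_X\leq q_{\lambda+\eps}(v)
\label{short}
\end{equation}
for every $v\in H_0^1(I)$ supported in an interval of length one. Fix $u\in H_0^1(I)$, $u\neq0$, and put
$$e=u^2/\|u^2\|_X,\qquad G(v)=q_\lambda(v)-r\langle e,v^2\rangle_X.$$
We have to show that $G(u)\geq0$.

By Lemma 4 we can fix $\delta\in(0,1/10]$ so that $|\langle\phi,\psi\rangle_X|\leq\frac12\|\phi\|_X\|\psi\|_X$ whenever $\phi$ and $\psi$ are supported in intervals of length $\delta$ at distance at least $1/10$. Call a closed interval of length $\delta$ {\em heavy} if it supports some $\phi$ with $\|\phi\|_X=1$ and $\langle e,\phi\rangle_X>9/10$. Two heavy intervals are at distance less than $1/10$, for otherwise the corresponding functions would satisfy $9/5<\|\phi_1+\phi_2\|_X\leq\sqrt3$. Consequently all heavy intervals lie in one interval $Z=[t_0-1/4,t_0+1/4]$.

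Let $v\in H_0^1(I)$, $v\neq0$, vanish on $Z$. If $v$ is supported in an interval of length $\delta$, that interval is not heavy, and (\ref{short}) gives $G(v)\geq q_\lambda(v)/10$. By (\ref{IMS}) with mesh $\delta/2$, every $v\in H_0^1(I)$ vanishing on $Z$ therefore satisfies
$$G(v)\geq W\|v\|^2,\qquad W=\frac{\Lambda(I)-\lambda}{10}-\frac{\pi^2}{\delta^2}.$$
On the other hand, (\ref{short}) gives $G(v)\geq\eps\|v\|^2$ if $v$ is supported in $[t_0-1/2,t_0+1/2]$.

Fix a smooth $\theta:\R\to[0,\pi/2]$ which vanishes on $[-1/4,1/4]$ and equals $\pi/2$ outside $(-1/2,1/2)$. Formula (\ref{IMS}) for the pair $\cos\theta(\cdot-t_0)$, $\sin\theta(\cdot-t_0)$ gives
$$G(u)\geq\int\bigl(\eps\cos^2\theta(t)+W\sin^2\theta(t)-\theta'(t)^2\bigr)u(t+t_0)^2dt.$$
Since $\theta'=0$ wherever $\theta=0$, the function $\sin\theta$ has a positive lower bound on the compact set $\{\theta'^2\geq\eps\}$. So the integrand is non-negative as soon as $W$ exceeds a number depending only on $\eps$. \eop

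\section{Almost sure essential spectrum of $H$.}

Unless $h=1/2$, the noise on disjoint intervals is not independent. The second Borel-Cantelli lemma nevertheless remains true.

\begin{lemma}
For $n\geq1$, let $A_n$ be an event in the $\sigma$-field generated by $\{\xi(\phi);\ \phi\in H_0^1(n-1,n+3)\}$. If $\sum\PP(A_n)=\infty$, then almost surely infinitely many $A_n$ occur.
\end{lemma}

{\bf Proof.} We use Nelson's hypercontractivity theorem in the following form (see \cite[Chapters 4 and 5]{J}). Suppose that two subspaces of a Gaussian Hilbert space have all their mutual correlation coefficients bounded by $\rho$. Then events $A$ and $B$ in the respective $\sigma$-fields satisfy $\PP(A\cap B)\leq(\PP(A)\PP(B))^{1/(1+\rho)}$.

By Lemma 4, this applies to $A_n$ and $A_m$ with $\rho=\rho_k:=Ck^{2h-2}$ when $k=|n-m|\geq8$. Choose $k_0\geq8$ with $\rho_{k_0}\leq1/4$. From now on, restrict the indices to a residue class modulo $k_0$ on which the series diverges. Write $P_n=\PP(A_n)$ and fix $\eps>0$. For $n\neq m$ with $P_m\leq P_n$,
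$$\PP(A_n\cap A_m)\leq(P_nP_m)^{1-\rho}\leq P_nP_m^{1-2\rho}\leq e^\eps P_nP_m+P_ne^{-\eps/(4\rho)}.$$
The last step follows by distinguishing whether $P_m\geq e^{-\eps/(2\rho)}$ or not. Since $\sum_ke^{-\eps/(4\rho_k)}<\infty$,
$$\sum_{n,m\leq N}\PP(A_n\cap A_m)\leq e^\eps\Bigl(\sum_{n\leq N}P_n\Bigr)^2+C_\eps\sum_{n\leq N}P_n.$$
The Kochen-Stone lemma \cite{KS} now gives
$$\PP(\limsup A_n)\geq\limsup_{N\to\infty}\frac{(\sum_{n\leq N}P_n)^2}{\sum_{n,m\leq N}\PP(A_n\cap A_m)}\geq e^{-\eps},$$
and $\eps$ is arbitrary. \eop

{\bf Proof of Theorem 2.} Self-adjointness was shown in Proposition 1. Put $\Lambda_n=\Lambda(I_n)$. We distinguish two cases.

\medskip
{\em Case 1: $\Lambda_n\to\infty$.} Fix $\lambda\in\R$, $\eps>0$ and an integer $L\geq2$, and write $a_n=e^{-S_n(\lambda)}$. We claim that, for all large $n$,
\begin{align}
\PP(\lambda_1(I_n)\leq\lambda+\eps)&\geq a_n,\label{low}\\
\PP(\lambda_1((n,n+L))\leq\lambda-\eps)&\leq\frac16\sum_{m=n}^{n+L-2}a_m.\label{up}
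\end{align}
Inequality (\ref{low}) follows from Proposition 3 and (\ref{shift}), since $(\log\Lambda)^2=o(\Lambda^h)$. For (\ref{up}), let $I=(n,n+L)$. Formula (\ref{IMS}) with mesh one gives $\Lambda(I)\geq\min_{n\leq m\leq n+L-2}\Lambda_m-\pi^2/4$, which tends to infinity. So Proposition 3 and (\ref{shift}) bound the left hand side of (\ref{up}) by $\frac16\exp(-S(I,\lambda-\eps/2))$ for large $n$. Every subinterval of $I$ of length at most one lies in some $I_m\subset I$. Hence Lemma 5 gives $S(I,\lambda-\eps/2)\geq\min_{n\leq m\leq n+L-2}S_m(\lambda)$, and (\ref{up}) follows.

Suppose $\lambda<\lambda_*$, so that $\sum a_n<\infty$. We apply (\ref{up}) with $2L$ in place of $L$. By the Borel-Cantelli lemma, the hypothesis of Proposition 2 (i) holds almost surely with $\mu=\lambda-\eps$. Thus $H$ is bounded from below. Letting $\lambda\uparrow\lambda_*$, $\eps\downarrow0$ and $L\to\infty$ along sequences, we get $\ess(H)\subset[\lambda_*,\infty)$ almost surely.

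Suppose $\lambda>\lambda_*$, so that $\sum a_n=\infty$. Let $A_n$ be the event (\ref{nest}) with $(a,b)=I_n$ and $\delta=1$. By (\ref{low}), and by (\ref{up}) for the interval $(n-1,n+3)$,
$$\PP(A_n)\geq a_n-\tfrac16(a_{n-1}+a_n+a_{n+1})$$
for large $n$. Since $a_n\leq1$, summation gives $\sum_{n\leq N}\PP(A_n)\geq\frac12\sum_{n\leq N}a_n-O(1)$. By Lemma 6, infinitely many $A_n$ occur almost surely. This holds for each $\eps=1/k$, so Proposition 2 (ii) gives $\lambda\in\ess(H)$ almost surely. Applying this to all rational $\lambda>\lambda_*$ and taking the closure, we obtain $\ess(H)=[\lambda_*,\infty)$. If $\lambda_*=-\infty$, it follows that $H$ is not bounded from below.

\medskip
{\em Case 2: for some $B$, we have $\Lambda_n\leq B$ for infinitely many $n$.} We show that $\lambda_*=-\infty$ and $\ess(H)=\R$. For these $n$, take $u_n\in H_0^1(I_n)$ with $\|u_n\|=1$ and $q(u_n)\leq B$. By (\ref{varlow}), $S_n(\lambda)\leq C(B+|\lambda|)^2$ for every $\lambda$. Hence $\lambda_*=-\infty$.

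We have $\max|u_n|\geq2^{-1/2}$ and $|u_n(t)-u_n(s)|\leq\sqrt{B|t-s|}$. So there are $\delta>0$, independent of $n$, and intervals $(t_n,t_n+3\delta)\subset I_n$ on which $|u_n|\geq1/2$. The functions
$$P_n(s)=\int_{t_n}^{t_n+s}p(t)dt,\qquad0\leq s\leq3\delta,$$
are then monotone and bounded by $4B$. By Helly's theorem we may assume that they converge in $L^2(0,3\delta)$ to some $P_\infty$.

For $F\in L^2(0,3\delta)$, let $\mu_1(F)\leq\mu_2(F)$ be the infima of $\|u'\|^2-\int F(u^2)'$ over normalized $u$ in $H_0^1(0,3\delta)$ and in $H_0^1(\delta,2\delta)$ respectively. Fix $\lambda\in\R$ and $\eps>0$, and let $F_0$ be a primitive of
$$b^2(s-3\delta/2)^2-b+\lambda,\qquad b>0.$$
On the whole line, the harmonic oscillator with this potential has lowest eigenvalue $\lambda$ and ground state $\exp(-b(s-3\delta/2)^2/2)$. Multiplying this function by a fixed cut-off and using (\ref{cut}), we see that
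$$\lambda\leq\mu_1(F_0)\leq\mu_2(F_0)\leq\lambda+\eps/2$$
for large $b$, which we now fix. Both $\mu_1$ and $\mu_2$ are continuous at $F_0$, because $F_0'$ is bounded on $(0,3\delta)$ and
$$\Bigl|\int(F-F_0)(u^2)'\Bigr|\leq2\sqrt{3\delta}\,\|F-F_0\|\,\|u'\|^2.$$
Choose $\eta>0$ so that both lie in $[\lambda-\eps,\lambda+\eps]$ whenever $\|F-F_0\|<2\eta$.

Let $A_n$ be the event (\ref{nest}) with $(a,b)=(t_n+\delta,t_n+2\delta)$. The two eigenvalues occurring there are the values of $\mu_1$ and $\mu_2$ at $Q(t_n+\cdot)-Q(t_n)$, and this function has the law of $P_n+cX$. Hence, for large $n$ in our subsequence,
$$\PP(A_n)\geq\PP\bigl(\|P_\infty+cX-F_0\|_{L^2(0,3\delta)}<\eta\bigr).$$
The right hand side is positive. Indeed, a Gaussian measure on a separable Hilbert space has full support if its covariance is injective, and for $f\neq0$ in $L^2(0,3\delta)$,
$$\EE\Bigl(\int Xf\,dt\Bigr)^2=b_h\int|\hat f(k)-\hat f(0)|^2|k|^{-1-2h}dk>0.$$
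Lemma 6 and Proposition 2 (ii) now give $\lambda\in\ess(H)$ almost surely. As before, we conclude that $\ess(H)=\R$ almost surely. \eop

{\bf Proof of Theorem 1.} By Theorem 2, it suffices to show that $\lambda_*\geq p_*$, with equality for non-decreasing $p$.

If $\lambda<p_*$, there is an $\eps>0$ such that $p\geq g(n)+\lambda+\eps$ on $I_n$ for all large $n$. By (\ref{scale}),
$$S_n(\lambda)\geq\kappa(g(n)+\eps)^{1+h}\geq\log n+\kappa\eps g(n)^h.$$
The last term eventually exceeds $2\log\log n$, so the series in (\ref{lstar}) converges. Thus $\lambda_*\geq p_*$.

Now let $p$ be non-decreasing and $\lambda>p_*$. Choose $\eps>0$ and $t_k\to\infty$ with
$$p(t_k)\leq\alpha_k:=g(t_k)+\lambda-\eps.$$
Let $S^{(k)}$ denote the quantity (\ref{S}) for the constant potential $\alpha_k$. Since $\alpha_k\to\infty$, Lemma 5 applies to this potential on every interval $(0,T)$ once $k$ is large. By translation invariance and (\ref{scale}),
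$$S^{(k)}((0,2),\lambda)\leq\inf_{T>0}S^{(k)}((0,T),\lambda-\eps)=\kappa g(t_k)^{1+h}=\log t_k.$$
For $n\leq t_k-2$ we have $p\leq\alpha_k$ on $I_n$, and hence $S_n(\lambda)\leq\log t_k$. Therefore
$$\sum_{t_k/2\leq n\leq t_k-2}e^{-S_n(\lambda)}\geq\frac12-\frac3{t_k},$$
and the series diverges. Thus $\lambda_*\leq p_*$. \eop

\section{Remarks and applications.}

\subsection{Comparison with Molchanov's criterion.}

Define
$$m_n=\inf_{J\subset I_n}\Bigl(\frac1{|J|^2}+\frac1{|J|}\int_Jp(t)dt\Bigr),$$
where $J$ runs through the subintervals of $I_n$. This is a variant of Otelbaev's averaged potential, and Molchanov's condition is equivalent to $m_n\to\infty$. If one asks for discreteness at all noise strengths, or at some, the variational problem (\ref{S}) can be replaced by these numbers.

\begin{thm}
Fix $h\in(0,1)$ and a locally integrable $p\geq0$. The spectrum of $H$ is almost surely purely discrete for every $c>0$ if and only if
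$$\sum_n\exp(-a\,m_n^{1+h})<\infty$$
for every $a>0$. The same holds with ``every'' replaced by ``some'' in both places.
\end{thm}

{\bf Proof.} Testing $q$ with the first Dirichlet sine function on $J$ gives $\Lambda_n\leq\pi^2m_n$. Conversely, the function $v$ in (\ref{bump}), with $I=I_n$, satisfies $\max v^2\geq\Lambda_n^{1/2}/2$ and $|v(t)-v(s)|\leq2\sqrt{\Lambda_n|t-s|}$. Hence $v^2\geq\Lambda_n^{1/2}/4$ on an interval $J\subset I_n$ of length $\Lambda_n^{-1/2}/100$. It follows that $\int_Jp\leq16\Lambda_n^{1/2}$, and so $m_n\leq11600\,\Lambda_n$.

Each of the conditions in the theorem forces $\Lambda_n\to\infty$; for discreteness this was shown in Case 2 above. Moreover, $c^2S_n(\lambda)$ does not depend on $c$. So (\ref{size}), taken at $c=1$, gives a constant $C_h$ depending only on $h$ such that
$$C_h^{-1}m_n^{1+h}\leq c^2S_n(\lambda)\leq C_hm_n^{1+h}$$
for each $\lambda$ and all sufficiently large $n$. Both assertions now follow from Theorem 2. \eop

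In particular, no rate of growth is necessary for discreteness once monotonicity is dropped. Take integers $n_k$ with $n_1\geq4$ and $n_{k+1}\geq n_k+4$. Let $p=k$ on $(n_k,n_k+1)$, and $p(t)=t$ elsewhere. Then $m_n\geq k$ for the two intervals $I_n$ which meet the $k$-th well, and $m_n\geq n$ for the intervals which meet no well. The spectrum is thus almost surely discrete for each $h$ and $c$, however fast $n_k$ increases.

\subsection{Explosions of the Riccati equation.}

If $u$ is a non-trivial real solution of $Hu=\lambda u$, then $z=u'/u$ solves $dz=(p-\lambda-z^2)dt+c\,dX$ between the zeros of $u$, and it explodes at each zero. Under the power growth hypothesis, Minami \cite[\S4.1]{M} showed that the number of explosions is almost surely finite. In general there is a transition at $\lambda_*$.

\begin{prop}
With probability one, every non-trivial real solution of $Hu=\lambda u$ has finitely many zeros if $\lambda<\lambda_*$, and infinitely many if $\lambda>\lambda_*$.
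\end{prop}

{\bf Proof.} We work on the event of probability one obtained in the proof of Theorem 2. If $\lambda<\lambda_*$, then (\ref{persson}) holds with some $\mu'>\lambda$. Hence $\lambda_1(I)>\lambda$ for every $I$ far enough from the origin. Two zeros $a<b$ of $u$ would give $\lambda_1((a,b))\leq\lambda$, so the zeros form a bounded set. They have no point of accumulation, by uniqueness for the initial value problem.

If $\lambda>\lambda_*$, there are arbitrarily remote intervals $I$ with $\lambda_1(I)<\lambda$. Suppose that $u$ has no zero on the closure of such an $I$. Then every element of $H_0^1(I)$ has the form $\chi u$ with $\chi\in H_0^1(I)$, and (\ref{cut}) gives $\E(\chi u)-\lambda\|\chi u\|^2=\|\chi'u\|^2\geq0$. This contradicts $\lambda_1(I)<\lambda$. \eop

\end{document}
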